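# Learning Rate Matters: Alternating Scaled Gradient Descent Can Fail on Tree Tensor Networks, and a Gauge Correction Restores Global Convergence at Exact Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating scaled gradient descent (AltScaledGD) has been reported to factorize a low-rank matrix from random initialization for every learning rate $\eta\in(0,1]$, at a speed independent of the condition number. We ask whether this holds for tree tensor networks, which include tensor trains and deep matrix factorizations. We study the fully observed square loss in exact arithmetic.

We prove that it fails for every $\eta<1$. Consider orthogonally decomposable targets and tensor trains of order at least seven with sufficiently large modes. From Gaussian initialization, AltScaledGD converges to a single rank-one term with positive probability, and this probability tends to one as the other terms shrink. For initial variance at least $1/n$, the failure probability also tends to one for perfectly conditioned targets, when first $\eta\to0$ and then the mode size $n\to\infty$.

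We then show that a full step along the gauge directions of each core removes the failure. For every tree, every target of exactly the model's ranks, every $\eta\in(0,2)$ and almost every initialization, the corrected method converges linearly from the first sweep. Its rate does not depend on the condition number, dimensions or initialization. For fixed $\eta$, a variant needs $O(h\ln N+\ln\frac1\varepsilon)$ sweeps on a tree with $N$ nodes and height $h$.

## 1 Introduction

Tree tensor network factorization represents a tensor $M$ as the contraction $X(G)$ of small cores $G=(G_v)$, placed on the $N$ nodes of a tree. With two nodes it is low-rank matrix factorization. Larger trees give deep matrix factorization, Tucker decomposition, tensor trains [Oseledets, 2011] and hierarchical formats [Hackbusch and Kühn, 2009]. The basic problem is

$$\min_G\ f(G):=\tfrac12\|X(G)-M\|^2, \tag{1}$$

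where $\|\cdot\|$ is the Frobenius norm. As in the matrix case, (1) is the population loss of the corresponding recovery problems.

Global analysis of (1) meets two obstacles. First, the problem has a *gauge* symmetry: an invertible matrix and its inverse can be inserted on any edge without changing $X$. Second, with many cores the saddle points need not be strict, so avoidance theorems such as those of Lee et al. [2019] do not apply. Gradient descent can already need time exponential in the depth for products of scalars [Shamir, 2019]. Furman et al. [2026] study tree networks as a setting where benign landscapes coexist with worst-case hardness.

Preconditioning is a natural remedy. Scaled gradient descent converges locally at a rate independent of the condition number, both for matrices [Tong et al., 2021] and for Tucker tensors [Tong et al., 2022]. For two factors, Jia et al. [2023] give a global statement for AltScaledGD and stress that it holds for every $0<\eta\le1$. This raises the question: *does preconditioning give global convergence at every learning rate when there are many factors, and if not, what is missing?*

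We answer both parts.

1. **Every $\eta<1$ can fail.** Take an orthogonally decomposable target and a tensor train of order $N\ge7$ with large enough modes. AltScaledGD converges to one term of the target with positive probability. The probability tends to one as the other terms shrink (Theorem 1).
2. **Failure is typical even without ill-conditioning.** On a class of trees that includes these tensor trains, with large modes, sufficiently small $\eta$ and initial variance at least $1/n$, it recovers only one term with probability close to one. This holds for any fixed weights and any fixed over-parameterization (Theorem 2).
3. **Only the gauge directions need a full step.** With this correction, every $\eta\in(0,2)$ gives global linear convergence on every tree, for exact-rank targets and almost every initialization (Theorems 3 and 4).

Section 2 defines the algorithms and discusses earlier work. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

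## 2 Related work

### 2.1 Alternating scaled gradient descent

Root the tree. Node $v$ carries a mode of size $n_v\ge1$. The edge to its parent has width $d_v$, and $d_{\rm root}=1$. The core $G_v$ is a matrix with $n_v\prod_c d_c$ rows and $d_v$ columns, where $c$ runs over the children of $v$. Define

$$W_v=I_{n_v}\otimes\bigotimes_cU_c,\qquad U_v=W_vG_v,\qquad X=U_{\rm root}.$$

Let $X_{(v)}$ be the unfolding whose rows are indexed by the modes in the subtree of $v$. Then $X_{(v)}=U_vV_v^\top$, where $V_v$ is the contraction of the remaining cores and $V_{\rm root}=1$.

AltScaledGD updates one core at a time:

$$G_v\leftarrow G_v-\eta D_v,\qquad D_v=(W_v^\top W_v)^{-1}\,\nabla_{G_v}f\,(V_v^\top V_v)^{-1}. \tag{2}$$

For two nodes this is Eq. (4) of Jia et al. [2023]. A *sweep* updates every core once, in an order fixed in advance. We write $X_k$ for the tensor after $k$ sweeps and put $\theta=1-\eta$.

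For $\eta=1$, (2) is alternating least squares [Holtz et al., 2012]. Its local convergence was analyzed by Rohwedder and Uschmajew [2013], and that of its relaxed version by Oseledets et al. [2023]. One exact sweep generically recovers an exact-rank target. This is essentially the exactness property of randomized tensor train SVD [Huber et al., 2017] and of projector splitting [Lubich and Oseledets, 2014; Ceruti et al., 2021], and we do not claim it as new. Our subject is the global behavior for $\eta\ne1$.

### 2.2 Gauge-corrected scaled gradient descent

The *gauge directions* at $v$ are the matrices $G_vK$ with $K\in\mathbb R^{d_v\times d_v}$. They mix the columns of $U_v$ without adding new directions to its column space. The gauge component of $D_v$ is $G_vK_v$, where

$$K_v=(U_v^\top U_v)^{-1}G_v^\top\,\nabla_{G_v}f\,(V_v^\top V_v)^{-1}.$$

The corrected method uses rate one on this component and rate $\eta$ on the rest:

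$$G_v\leftarrow G_v-G_vK_v-\eta(D_v-G_vK_v). \tag{3}$$

It uses the same gradient as (2), and it coincides with (2) when $\eta=1$. We also study the variant

$$G_v\leftarrow G_v-\eta(D_v-G_vK_v)(I-K_v)^{-1}, \tag{4}$$

which is (3) multiplied on the right by $(I-K_v)^{-1}$.

For matrices, (4) has the form of the scaled Grassmann step of Ngo and Saad [2012]. Treating the small matrix on an edge separately is also the central idea of projector splitting. We know of no earlier global guarantee for such damped steps on general trees.

## 3 Main results

### 3.1 Failure of AltScaledGD

In this subsection every node has a mode of size $n$ and every edge has width $d$. The target is orthogonally decomposable:

$$M=\sum_{j=1}^r\mu_jA_j,\qquad A_j=\bigotimes_va_{v,j},\qquad \mu_j>0,\qquad 2\le r\le d, \tag{5}$$

where $a_{v,1},\dots,a_{v,r}$ are orthonormal for each $v$. The model represents $M$ exactly. The unfolding across every edge has condition number $\kappa=\max_j\mu_j/\min_j\mu_j$. The initial cores have independent $\mathcal N(0,\sigma^2)$ entries.

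**Theorem 1** (Every learning rate below one). *Let the tree be a path with $N\ge7$ nodes, and let each sweep run from one end to the other. Let $n\ge r+d^2$, $\sigma>0$ and $0<\eta<1$. Then AltScaledGD (2) is almost surely well defined, and:*

*(a) For all weights $\mu_j$, we have $\Pr(X_k\to\mu_1A_1)>0$.*

*(b) This probability tends to one as $\mu_2,\dots,\mu_r\to0$ with everything else fixed.*

For $r=2$, the limit in (b) is $\kappa\to\infty$. The next theorem shows that good conditioning does not prevent the failure.

**Theorem 2** (Every spectrum). *Fix a tree with maximum degree $\Delta$ and $N\ge2\Delta+3$ nodes. Fix the sweep orders, $d$, $r$ and the weights $\mu_j$. Let $\sigma^2=\sigma_n^2\ge1/n$. Then AltScaledGD (2) satisfies*

$$\lim_{n\to\infty}\ \liminf_{\eta\to0}\ \Pr\big(X_k\to\mu_jA_j\text{ for some }j\big)=1 .$$

With equal weights we have $\kappa=1$, and the algorithm permanently misses a fraction $1-1/r$ of $\|M\|^2$. The limit is not a local minimum among the tensors that the model represents. Indeed, the segment from $\mu_jA_j$ to $M$ stays in the model, and the loss decreases along it.

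### 3.2 Global convergence with the gauge correction

Now the tree and the mode sizes are arbitrary. We say that $M$ has *exact rank* if $M=X(G^*)$ for some $G^*$ and $\operatorname{rank}M_{(v)}=d_v$ for all $v$. In this subsection, sweeps update children before their parents. Let $N_*\le N$ be the number of cores that are not square matrices.

**Theorem 3** (Linear convergence from the first sweep). *Let $M$ have exact rank and let $0<\eta<2$. For almost every initialization, the corrected method (3) is well defined, never increases $f$, and satisfies*

$$\|X_k-M\|^2\le\Big(1-\big(\eta(2-\eta)\big)^{N_*}\Big)^k\|M\|^2\qquad\text{for all }k\ge1 .$$

The bound has no initial phase and no saddle phase. For deep matrix factorization the inner layers are square and take full steps. Thus $N_*\le2$, and the rate is independent of the depth.

Taking $\eta=1$ in Theorem 3 and $d=r$ in Theorem 1 gives a dichotomy.

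**Corollary 1.** *Let $0<\eta\le1$. From Gaussian initialization, AltScaledGD converges almost surely to $M$, for all trees and all exact-rank targets, if and only if $\eta=1$.*

For fixed $\eta\neq1$, the bound in Theorem 3 deteriorates exponentially with $N_*$. The variant (4) avoids this, although we no longer guarantee monotone descent.

**Theorem 4** (Polynomially many sweeps). *Let $M$ have exact rank, let $0<\eta<2$, and let the tree have height $h$. Use (3) at the root and (4) elsewhere. For almost every initialization the method is well defined, and for every $q\in(|\theta|,1)$ and $k\ge1$,*

$$\|X_k-M\|\le\Big(\frac{4N}{q-|\theta|}\Big)^hq^{\,k-1}\|M\| .$$

For fixed $\eta$, relative error $\varepsilon$ is therefore reached in $O(h\ln N+\ln\frac1\varepsilon)$ sweeps.

### 3.3 Why does the learning rate matter?

Write $P_U$ for the orthogonal projection onto the column space of $U$. Drop the index $v$ and put $T=M_{(v)}V(V^\top V)^{-1}$. Since $\nabla_{G_v}f=W^\top(X-M)_{(v)}V$, we have $WD=U-P_WT$ and $UK=U-P_UT$. The two updates are therefore

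$$\text{(2):}\ \ U'=\theta U+\eta P_WT,\qquad\qquad\text{(3):}\ \ U'=(\theta P_U+\eta P_W)T. \tag{6}$$

Under (3), the new column space depends on $T$ only through its column space. A weak component of the target thus counts as much as a strong one. Under (2), a weak component has to compete with the remainder $\theta U$.

The following heuristic shows when it loses. Once one term has been learned, the other parts of each core have size $\theta^k$. The gradient toward a second term is a product of $N-1$ such parts. The preconditioner amplifies it by about $\theta^{-2k}$ for each neighbor. Relative to the part being updated, the step has size at most about $\theta^{(N-2-2\Delta)k}$. This is summable when $N\ge2\Delta+3$, so the second term may never start to grow.

## 4 Theoretical analysis

### 4.1 Failure of AltScaledGD

The algorithm and the initial law are invariant under orthogonal changes of basis in each mode. We may therefore take $A_j=e_j^{\otimes N}$.

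Split each core into *slices* $G_v(i)$, $1\le i\le n$, according to its mode index. Each slice has $d^{\deg v}$ entries. For neighbors $u\sim v$, let $F_{u\to v}$ be the matrix with $d$ columns obtained by contracting the branch on the $u$ side of their edge. Let $N_{u\to v}$ be the number of nodes in that branch. The linear map $G_v\mapsto X$ is

$$J_v=I_n\otimes\bigotimes_{u\sim v}F_{u\to v}.$$

Let $\mathcal P_v$ be the orthogonal projection onto its range. Both $J_v$ and $\mathcal P_v$ act separately on each value of the index at $v$. Update (2) reads $G_v\leftarrow\theta G_v+\eta J_v^+M$.

**Rescaling.** Fix $\lambda>0$, and divide each core by $\lambda\theta^{k_v}$, where $k_v$ counts its updates so far. For the rest of Section 4.1, $G_v$, $F_{u\to v}$ and $J_v$ refer to the rescaled cores, and $Y$ is their contraction. After $t$ updates we have $X=Y/H_t$ with $H_t=\lambda^{-N}\theta^{-t}$. The update becomes

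$$G_v\leftarrow G_v+h_tJ_v^+M,\qquad Y\leftarrow Y+h_t\mathcal P_vM,\qquad h_t=\eta H_{t+1}=H_{t+1}-H_t. \tag{7}$$

The slices with $i>r$ never change, and we call them *idle*. If $n\ge r+d^\Delta$, then almost surely there is $c\in(0,1]$ such that

$$\sum_{i>r}\langle G_v(i),Z\rangle^2\ge c^2\|Z\|^2\qquad\text{for all }v\text{ and }Z. \tag{8}$$

We assume (8) from now on. Absorbing $\mu_1$ into $H_t$, we also take $\mu_1=1$. Put

$$A=A_1,\qquad B=M-A,\qquad y=\langle Y,A\rangle,\qquad x=y/H,$$

and, when $y>0$, put $E=Y/y-A$. We call the slices with $2\le i\le r$ *losing*. Let $Q_v$ keep the entries whose index at $v$ is not $1$. Finally, put $p=N-1-\Delta$. In both theorems, $p\ge4$ and $2p\ge N+1$.

The first lemma shows that a good fit to $A$ limits the size of the preconditioner.

**Lemma 1.** *We always have $\sigma_{\min}(J_v)\ge c^{N-1}$, so (7) is well defined. If $y>0$ and $\|E\|\le1$, then $\sigma_{\min}(J_v)\ge c^{N-1}\|E\|^{-p}$.*

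*Proof.* The entries of $F_{u\to v}z$ are $\langle G_u(i),z\otimes\bigotimes_{u'}\rho_{u'}\rangle$. Here $u'\ne v$ runs over the neighbors of $u$, and $\rho_{u'}$ is a row of $F_{u'\to u}$. Summing (8) over these rows gives

$$\sigma_{\min}(F_{u\to v})\ge c\prod_{u'\sim u,\,u'\ne v}\|F_{u'\to u}\|. \tag{9}$$

By induction, $\sigma_{\min}(F_{u\to v})\ge c^{N_{u\to v}}$. This proves the first claim.

Let $\ell_{u\to v}$ be the row of $F_{u\to v}$ whose indices all equal $1$. Then $y=\langle\ell_{u\to v},\ell_{v\to u}\rangle$ on every edge, so all these rows are nonzero. Consider the entries of $Y$ that have an idle index at $u$ and index $1$ elsewhere. By (8),

$$c\prod_{u'\sim u}\|\ell_{u'\to u}\|\le y\|E\|\le\|E\|\,\|\ell_{u\to v}\|\,\|\ell_{v\to u}\| .$$

Cancel $\|\ell_{v\to u}\|$. Induction gives $\|\ell_{u\to v}\|\ge(c/\|E\|)^{N_{u\to v}}$. Then (9) gives $\sigma_{\min}(F_{u\to v})\ge c\,(c/\|E\|)^{N_{u\to v}-1}$. Multiplying over $u\sim v$ proves the second claim. ∎

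**One update.** Let $\pi=\|\mathcal P_vA\|^2$. Since $Y$ lies in the range of $J_v$, we have $y^2/\|Y\|^2\le\pi\le1$. Since $\langle\mathcal P_vB,A\rangle=0$,

$$y'=y+h_t\pi,\qquad x'=\theta x+\eta\pi. \tag{10}$$

Suppose $y>0$, and put $w=y/y'$ and $E_*=\mathcal P_vA/\pi-A$. Then

$$E'=\widehat E+(1-w)\mathcal P_vB/\pi,\qquad\widehat E=wE+(1-w)E_*. \tag{11}$$

The tensor $E-E_*$ lies in the range of $J_v$ and is orthogonal to $A$. It is therefore orthogonal to $E_*$. Also $Q_vE_*=0$. Hence

$$\|\widehat E\|^2=\|E\|^2-(1-w^2)\|E-E_*\|^2\le\|E\|^2-(1-w^2)\|Q_vE\|^2. \tag{12}$$

**Lemma 2** (Trap). *Let $\xi=1/(8N)$ and $L\ge2$. There are $\delta_*,\eta_*>0$, depending only on $N$, $c$ and $L$, with the following property. Assume either that $\eta\le\eta_*$, or that $\eta<1$ and the tree is a path swept from end to end. Suppose that at the start of a sweep all losing slices have norm at most $b$, and*

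$$\tfrac1L\le x\le1+\tfrac\xi2,\qquad\|E\|\le\theta\delta_*,\qquad\|B\|b^{N-1}\le L,\qquad H\|B\|b^{N-2}\le L. \tag{13}$$

*Then $X_k\to A$.*

*Proof.* Constants $C$ depend only on $N$, $c$ and $L$. Number the sweeps from the given one, starting at $k=0$. Let $\delta_k$ be the value of $\|E\|$ at the start of sweep $k$. We show by induction on the updates that, throughout sweep $k$,

$$\tfrac1L\le x\le1+\tfrac\xi2,\qquad\|E\|\le2\delta_k,\qquad\delta_k\le\delta_*\theta^{1+(1-2\xi)k},$$

and all losing slices have norm at most $2b$.

*Single updates.* For small $\delta_*$ we have $\pi\ge(1+\|E\|^2)^{-1}\ge1-\xi/2$. So (10) preserves the bounds on $x$, and $\pi/x\ge1-\xi$. Bernoulli's inequality gives

$$\frac1w=1+\frac{\eta\pi}{\theta x}\ge\theta^{-(1-\xi)}.$$

Thus $w\le q:=\theta^{1-\xi}$. Also $1-w=\eta\pi/x'\le L\eta$.

The induction hypothesis gives $\|J_v^\top B\|\le\|B\|(2b)^{N-1}$. By Lemma 1,

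$$\|\mathcal P_vB\|\le C\|E\|^2,\qquad\|J_v^+B\|\le C\|B\|b^{N-1}\|E\|^{2p}. \tag{14}$$

In particular, $\|E'-\widehat E\|\le C\eta\delta_k^2$. Together with (12), this keeps $\|E\|\le2\delta_k$ during the sweep.

*One sweep, for small $\eta$.* Each update moves $E$ by at most $C\eta\delta_k$. Since $E\perp A$, we have $\sum_v\|Q_vE\|^2\ge\|E\|^2$. Sum (12) over the sweep and use $1-q^2\le2\eta$. This gives $\delta_{k+1}^2\le(q^2+C\eta^2+C\eta\delta_k)\delta_k^2$. For $\eta\le1/2$ it follows that

$$\delta_{k+1}\le\big(q+C\eta(\eta+\delta_k)\big)\delta_k. \tag{15}$$

*One sweep, on a path.* By symmetry, let the order be $1,\dots,N$. For $1\le v\le N+1$, define $\|E\|_{[v]}$ as follows: multiply by $q$ all entries whose first $v-1$ indices equal $1$, and take the norm. Then $\|E\|_{[1]}=q\|E\|$ and $\|E\|_{[N+1]}=\|E\|$.

At update $v$, split a tensor into blocks labeled by three bits. The bits record whether an index different from $1$ occurs before $v$, at $v$, and after $v$. The block $000$ of $E$ vanishes. The product form of $\mathcal P_v$ gives

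$$A+E_*=(e_1^{\otimes(v-1)}+\alpha)\otimes e_1\otimes(e_1^{\otimes(N-v)}+\beta).$$

The first factor is the shortest vector in the column space of $F_{v-1\to v}$ whose all-ones entry is $1$. Fixing the indices $v,\dots,N$ of $A+E$ to $1$ gives another such vector. Thus $\|\alpha\|\le\|E_{100}\|$, and likewise $\|\beta\|\le\|E_{001}\|$. At an end of the path, the missing $\alpha$ or $\beta$ is zero.

By (11), the blocks $100$ and $001$ of $\widehat E$ are therefore no longer than those of $E$. Every other block is multiplied by $w\le q$, apart from an added term of norm at most $C\eta\delta_k^2$ in block $101$. In passing from $\|\cdot\|_{[v]}$ to $\|\cdot\|_{[v+1]}$, only the blocks $010$ and $011$ change weight, from $q$ to $1$. Hence $\|E'\|_{[v+1]}\le\|E\|_{[v]}+C\eta\delta_k^2$, and so

$$\delta_{k+1}\le(q+C\eta\delta_k)\delta_k. \tag{16}$$

Now $\theta^{1-2\xi}\ge q(1+\xi\eta)\ge q+\xi\eta\theta$, and $\delta_k\le\theta\delta_*$. For small $\delta_*$ and $\eta_*$, either (15) or (16) thus gives $\delta_{k+1}\le\theta^{1-2\xi}\delta_k$.

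*Losing slices.* In sweep $k$ we have $h_t\le\eta H\theta^{-N(k+1)}$, with $H$ as in (13). Moreover $2p\ge N$ and $2p(1-2\xi)\ge N+\frac12$. By (13) and (14), the total motion of a losing slice up to the current update is at most

$$Cb\,\delta_*^{2p}\,\eta\sum_{k\ge0}\theta^{k/2}\le2Cb\,\delta_*^{2p}\le b .$$

This closes the induction. Therefore $E\to0$ and $\pi\to1$. By (10), $x\to1$, so $X=x(A+E)\to A$. ∎

#### 4.1.1 Every learning rate below one

**Lemma 3.** *Let $B=0$ and $0<\eta<1$. Fix all initial slices with $i\ge2$, subject to (8). Then $X_k\to A$ for almost every choice of the initial slices $G_v(1)$.*

*Proof.* An update adds to $G_v(1)$ a function of the other cores. It is therefore a volume-preserving bijection of the space of first slices.

Consider the initial points with $\|Y_0\|\le\rho$ for which $y_t\le0$ for all $t$. By (7) and (10),

$$\|Y_{t+1}\|^2=\|Y_t\|^2+h_t(y_t+y_{t+1})\le\|Y_t\|^2 .$$

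Since $Y=J_vG_v$, Lemma 1 bounds every core by $\rho c^{1-N}$. Also $0\ge y_{t+1}\ge y_t+h_ty_t^2/\rho^2$, so $|y_t|\le\rho^2/h_t$.

At time $t$, these points thus lie in a fixed bounded set and satisfy $|y|\le\rho^2/h_t$. The volume of that region tends to zero, because $h_t\to\infty$ and $y$ is a nonzero polynomial. So these initial points form a null set for every $\rho$. For almost every start, $y_t>0$ eventually.

From then on, $\|E\|$ is non-increasing by (12). Hence $\pi$ is bounded below, and $\liminf x>0$ by (10). Each update satisfies

$$\|X'-A\|^2=\|X-A\|^2-\tfrac{2-\eta}{\eta}\|X'-X\|^2,$$

so $X'-X\to0$. At an update of $v$ we have $Q_v(X'-X)=-\eta Q_vX$. It follows that $Q_vX\to0$ for every $v$. Thus $E\to0$, $\pi\to1$ and $x\to1$. ∎

*Proof of Theorem 1.* For (b), take an initialization for which Lemma 3 holds. With $B=0$, the first two conditions in (13) hold strictly, with $L=2$, at the start of some sweep. Choose $b$ larger than the norms of the losing slices. The state at that time depends continuously on $B$, so Lemma 2 applies for all sufficiently small $B$. Dominated convergence proves (b).

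For (a), keep $B$ fixed and set the losing slices to zero. Then $J_v^\top B=0$ at all times, and the trajectory is the one for $B=0$. Choose the other slices as in Lemma 3. At the start of some sweep, the hypotheses of Lemma 2 hold strictly, with constant $c/2$, $L=2$ and some small $b>0$. By continuity they hold for an open set of initializations. This set has positive Gaussian measure. ∎

#### 4.1.2 Every spectrum

The terms of $M$ race to leave the initialization, and the winner traps the iterates. Similar races drive incremental learning in tensor factorization [Ge et al., 2021; Razin et al., 2021]. There the remaining terms are learned later, whereas here they are never learned.

*Proof of Theorem 2.* Realize all $n$ on one probability space, using independent standard Gaussian slices $Z_v(i)$, $i\ge1$. With $\lambda=\sigma\sqrt n$, the initial rescaled slices are $Z_v(i)/\sqrt n$, and $H_0$ is bounded in $n$.

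We show that almost surely, for every large $n$, the iterates converge to a single term for all small $\eta$. Fatou's lemma then gives the theorem. Constants may depend on the sample point but not on $n$.

By the strong law of large numbers, $\sum_{i>r}G_v(i)\otimes G_v(i)\to I$. So (8) holds with $c=1/2$ for large $n$. Consider the flow

$$\frac{dG_v}{ds}=J_v^+M,\qquad H=H_0+Ns,\qquad\text{for which}\quad\frac{d}{ds}\|Y\|^2=2N\langle Y,M\rangle. \tag{17}$$

By Lemma 1, its vector field is smooth and bounded. The recursion (7) is a cyclic Euler scheme for (17). Its steps are $\eta H_{t+1}$, and within a sweep they agree up to a factor $\theta^{-N}$. For fixed $n$, it therefore converges to the flow, uniformly on bounded intervals, as $\eta\to0$.

It suffices to find a time at which the flow strictly satisfies the hypotheses of Lemma 2, with $L$ independent of $n$ and $\|E\|<\delta_*/2$.

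Let $g$ be the multilinear form that contracts one slice from each node. Its gradient $\nabla_vg$ is the tensor product of the contractions of the branches at $v$. On each edge, $g$ is the inner product of the two branch contractions. Hence $\prod_v\|\nabla_vg\|\ge|g|^{N-1}$, and the inequality of arithmetic and geometric means gives

$$\sum_v\|\nabla_vg\|^2\ge|g|^{2-2/N}. \tag{18}$$

**Race phase.** Put $\nu=n^{(N-2)/2}$ and $\tau=s/\nu$. For $j\le r$, put $Z^j_v=\sqrt n\,G_v(j)$. Then

$$\frac{dZ_v^j}{d\tau}=\mu_j\Gamma_v^{-1}\nabla_vg(Z^j),\qquad\Gamma_v=\bigotimes_{u\sim v}F_{u\to v}^\top F_{u\to v}. \tag{19}$$

While the $Z^j$ are bounded, only the idle slices contribute to the limit of $\Gamma_v$. Induction over branches shows that $\Gamma_v\to\gamma_vI$ for constants $\gamma_v>0$, and that $\|Y\|^2\to d^{N-1}$. Both limits are uniform for bounded $Z^j$. The solutions of (19) thus converge, on compact intervals of existence, to those of the $r$ independent systems

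$$\frac{dZ_v^j}{d\tau}=\frac{\mu_j}{\gamma_v}\nabla_vg(Z^j). \tag{20}$$

The field in (20) is divergence free. Along its solutions,

$$\frac{d}{d\tau}\|Z^j_v\|^2=\frac{2\mu_j}{\gamma_v}\,g,\qquad\frac{dg}{d\tau}\ge C^{-1}|g|^{2-2/N}.$$

Solutions on which $g$ never becomes positive have non-increasing norms, and on them $g\to0$ uniformly. By the volume argument of Lemma 3, their initial points form a null set. On every other solution, $g\to+\infty$ at a finite time $T_j$.

Multiplying the initial point by $a>0$ multiplies $T_j$ by $a^{2-N}$. The independent times $T_j$ therefore have no atoms, and almost surely one of them is strictly smallest. Relabel it as $j=1$, and normalize again so that $\mu_1=1$.

The losing solutions of (20) have slices of norm less than some constant $R$ on $[0,T_1]$. By Lemma 1, the speed in (19) is at most $C\max_u\|Z^j_u\|^{N-1}$ at all times. So there is $\zeta>0$, independent of $n$, such that losing slices $Z^j_v$ which are all bounded by $R$ stay bounded by $2R$ for a further $\tau$-time $2\zeta$.

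Let $\Lambda$ be a large constant. Choose $0<\tau_1<T_1$ at which $g(Z^1)>\Lambda$ in (20), and put $s_1=\tau_1\nu$. For large $n$,

$$y(s_1)\ge\Lambda n^{-N/2},\qquad\|Y(s_1)\|\le\rho:=d^N .$$

On $[s_1,s_1+2\zeta\nu]$, the losing slices of $G$ have norm at most $2R/\sqrt n$. Hence $|\langle Y,B\rangle|\le C_1n^{-N/2}$ on this interval, with $C_1$ independent of $\Lambda$. Take $\Lambda\ge C_1$. Since

$$\frac{dy}{ds}=\sum_v\|\mathcal P_vA\|^2\in[0,N],$$

we have $\langle Y,M\rangle\le2y$ on the interval.

**Growth phase.** While $\|Y\|\le2\rho$, Lemma 1 bounds all cores, and hence the operator norms of all $J_v$. Thus $\|\mathcal P_vA\|\ge C^{-1}\|J_v^\top A\|$. By (17) and (18),

$$\frac{dy}{ds}\ge C^{-1}y^{2-2/N},\qquad\frac{d\|Y\|^2}{dy}\le Cy^{2/N-1},$$

with $C$ independent of $\Lambda$.

The second inequality gives $\|Y\|^2\le\rho^2+Cy^{2/N}$. So $y$ reaches a constant $y_*>0$ before $\|Y\|$ reaches $2\rho$. By the first inequality, this happens at a time $s_2$ with $s_2-s_1\le C\Lambda^{2/N-1}\nu$. Fix $\Lambda$ so large that this is at most $\zeta\nu$.

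**Alignment phase.** Put $s_3=s_2+\zeta\nu$ and $\psi=y^2/\|Y\|^2=(1+\|E\|^2)^{-1}$. Since $Y-Q_vY$ lies in the range of $J_v$,

$$\|\mathcal P_vA\|^2\ge\frac{y^2}{\|Y\|^2-\|Q_vY\|^2}\ge\psi\Big(1+\frac{\|Q_vY\|^2}{\|Y\|^2}\Big).$$

Summing over $v$ gives $dy/ds\ge\psi(N+1-\psi)$. With (17) and $\|Y\|\ge y_*$, we obtain

$$\frac{d}{ds}\ln\psi\ge\frac{2\psi(1-\psi)}{y}-Cn^{-N/2}\qquad\text{on }[s_2,s_3]. \tag{21}$$

The last term integrates to $O(1/n)$. So $\ln\psi$ is non-decreasing up to $O(1/n)$, and $\psi$ stays above a positive constant.

Since $y\le y_*+N(s-s_2)$, the integral of $1/y$ over $[s_2,s_3]$ tends to infinity with $n$. It follows that $\psi(s_3)\to1$. Otherwise, along a subsequence, $\psi$ would stay bounded away from $1$ on the whole interval, and (21) would make $\ln\psi$ positive.

At time $s_3$ we now have

$$\|E\|\to0,\qquad C^{-1}\nu\le y\le|y(0)|+Ns_3,\qquad Ns_3\le H\le C\nu .$$

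Hence $C^{-1}\le x\le1+o(1)$. With $b=3R/\sqrt n$, the quantity $H\|B\|b^{N-2}$ is bounded, and $\|B\|b^{N-1}\to0$. The hypotheses of Lemma 2 thus hold strictly for some fixed $L$ and all large $n$. ∎

### 4.2 Convergence with the gauge correction

Call an update *regular* if $W_v^\top W_v$ and $U_v^\top M_{(v)}V_v$ are invertible. Then $U_v$ and $V_v$ have full column rank. Moreover $I-K_v=(U^\top U)^{-1}U^\top T$ is invertible, so (3) and (4) are defined.

From $G^*$, every update is regular and leaves the cores unchanged. By induction, the two determinants at any given update are rational functions of the initialization that are defined and nonzero at $G^*$. Hence, for almost every initialization, all updates are regular. We assume this below.

Let $S_v$ be the column space of $M_{(v)}$.

**Lemma 4** (Contraction of subspaces). *A regular update (3) or (4) at $v$ satisfies*

$$\|(P_W-P_{U'})z\|\le|\theta|\,\|(P_W-P_U)z\|\qquad\text{for all }z\in S_v .$$

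*Proof.* Both updates give the same column space, and it lies in that of $W$. By regularity and exact rank, the columns of $T$ span $S_v$. By (6), the column space of $U'$ therefore contains $\theta P_Uz+\eta P_Wz$. The distance from this vector to $P_Wz$ is the right-hand side. ∎

*Proof of Theorem 3.* By (6),

$$\|X'-M\|^2=\|M_{(v)}-P_WM_{(v)}P_V\|^2+\theta^2\|(P_W-P_U)M_{(v)}P_V\|^2. \tag{22}$$

This is at most $\|M_{(v)}-P_UM_{(v)}P_V\|^2$, which is at most $\|X-M\|^2$. So $f$ never increases.

Fix a sweep that starts from $X_k$, and put $\Phi=\min\{\|X_k-M\|^2,\|M\|^2\}$. Call a node *finished* once it has been updated in this sweep. For each finished node $u$ with an unfinished parent, apply $P_{U_u}$ to the modes of its subtree. Together these define an orthogonal projection $\Pi$ with $\Pi X=X$. Put $\alpha=\|M-\Pi M\|^2$. Initially $\Pi=I$ and $\alpha=0$.

When $v$ is about to be updated, its children are finished. So $(\Pi M)_{(v)}=P_WM_{(v)}\Pi^\circ$, where the projection $\Pi^\circ$ acts on the other modes. Put $\beta=\|(P_W-P_U)M_{(v)}\Pi^\circ\|^2$. Since $X_{(v)}=P_UX_{(v)}\Pi^\circ$,

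$$\alpha+\beta=\|M_{(v)}-P_UM_{(v)}\Pi^\circ\|^2\le\Phi .$$

If $v$ is not the root, the update replaces $P_W$ by $P_{U'}$ in $\Pi$. The columns of $M_{(v)}\Pi^\circ$ lie in $S_v$, so Lemma 4 gives $\alpha'\le\alpha+\theta^2\beta$. At the root, (22) gives the same bound for $\alpha':=\|X_{k+1}-M\|^2$. In both cases,

$$\Phi-\alpha'\ge(1-\theta^2)(\Phi-\alpha).$$

At a square core we have $P_U=P_W$, so $\beta=0$ and no factor is lost. Hence $\|X_{k+1}-M\|^2\le\big(1-(1-\theta^2)^{N_*}\big)\Phi$. Since $1-\theta^2=\eta(2-\eta)$, the theorem follows. ∎

*Proof of Theorem 4.* Let

$$\epsilon_v=\max\{\|(I-P_{U_v})z\|:\ z\in S_v,\ \|z\|=1\}.$$

Only updates at $v$ or at its descendants change $\epsilon_v$.

First consider an update at $v$. We have $S_v\subseteq\mathbb R^{n_v}\otimes\bigotimes_cS_c$. So $\|(I-P_W)z\|\le\sum_c\epsilon_c$ for every unit vector $z\in S_v$. By Lemma 4 and the Pythagorean theorem,

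$$\epsilon_v'\le\epsilon_v,\qquad\epsilon_v'\le|\theta|\epsilon_v+\sum_c\epsilon_c. \tag{23}$$

Next consider an update (4) at a proper descendant $u$. Put $Z=T(I-K)^{-1}$ at that node. Its columns lie in $S_u$, and

$$P_UZ=U,\qquad U'-U=\eta(P_W-P_U)Z .$$

Therefore, for every vector $z$,

$$\|(U_u'-U_u)z\|\le\frac{\eta\epsilon_u}{\sqrt{1-\epsilon_u^2}}\,\|U_uz\| .$$

Up to the order of the modes, $U_v=(U_u\otimes I)\Gamma$ for a matrix $\Gamma$ that this update leaves unchanged. The same relative bound thus holds for $U_v'-U_v$. This gives

$$\epsilon_v'\le\epsilon_v+3\epsilon_u \tag{24}$$

when $\epsilon_u\le1/3$. Otherwise (24) holds trivially, since $\epsilon_v'\le1$.

Let $\epsilon_v(k)$ be the value just before the update at $v$ in sweep $k$. Write $u\prec v$ for proper descendants. By (23) and (24),

$$\epsilon_v(k+1)\le|\theta|\epsilon_v(k)+\sum_c\epsilon_c(k)+3\sum_{u\prec v}\epsilon_u(k+1).$$

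Put $\Lambda=4N/(q-|\theta|)$, and let $h(v)$ be the height of the subtree of $v$. We have $\epsilon_v(1)\le1$ and $|\theta|+4N/\Lambda=q$. Induction on $h(v)$ and $k$ gives $\epsilon_v(k)\le\Lambda^{h(v)}q^{k-1}$. Finally, (22) at the root gives $\|X_k-M\|\le\epsilon_{\rm root}(k)\|M\|$. ∎

## 5 Conclusion

The insensitivity of AltScaledGD to its learning rate does not extend to general tree tensor networks. Among $\eta\in(0,1]$, only $\eta=1$ converges almost surely for all trees and all exact-rank targets. The failure comes from damping the gauge directions. With a full step along them, every $\eta\in(0,2)$ converges at exact rank from almost every initialization, at a rate independent of the condition number.

**Limitations.** All results concern the population loss in exact arithmetic. For that loss $\eta=1$ remains the fastest choice, and we give no sample complexity for sensing or completion. The failure theorems assume orthogonally decomposable targets and a large mode at every node, and their limits come without rates. They do not decide the behavior of the uncorrected method on Tucker networks or deep matrix factorization, or that of simultaneous updates. The convergence theorems require exact ranks.
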